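\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\normone}[1]{\lVert #1\rVert_1}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Minimax Rate of Distributed Sign-Based Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider nonconvex stochastic optimization in dimension $d$ with $n$ workers and an unbiased compressor of relative variance $a-1$. After $N$ rounds, the methods of Jiang, Li and Zhang (2026) have rates $O(\sqrt{d/N}+\sqrt d\,(a/(nN))^{1/3})$ in the $\ell_1$-norm with a sign broadcast, and $O(\sqrt{a/N}+\sqrt a/(nN)^{1/3})$ in the $\ell_2$-norm with a compressed broadcast. Under the same assumptions, we improve these to
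\[
\sqrt d\left[\frac1{\sqrt N}+\frac1{(nN)^{1/3}}
+\min\left\{\Big(\frac a{nN}\Big)^{1/3},\Big(\frac a{\sqrt n\,N}\Big)^{1/2}\right\}\right]
\quad\text{and}\quad
\sqrt{\frac aN}+\frac1{(nN)^{1/3}}.
\]
We prove matching lower bounds for all randomized algorithms, already in dimension $O(\log^2(nN))$. Our method compresses gradient changes measured on many time scales. It needs no global gradient bound. When the data are noisy but only mildly heterogeneous, it also improves the round complexity of DASHA-MVR by a factor of up to $\sqrt n/\log^2n$, although that method has an uncompressed downlink. For finite sums, we remove $a$ from the leading oracle term and send no uncompressed vector.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}
\min_{x\in\R^d}f(x)=\frac1n\sum_{j=1}^nf_j(x),\qquad
f_j(x)=\E_{\xi\sim\mathcal D_j}F_j(x;\xi),
\label{eq:problem}
\end{equation}
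where only worker $j$ can sample from $\mathcal D_j$ and all communication passes through a server. We also treat finite sums, $f_j=m^{-1}\sum_{i=1}^mf_{j,i}$, which have $M=nm$ components in total.

Sign messages cost one bit per coordinate \citep{bernstein} and can be combined with variance reduction \citep{ssvr}. For heterogeneous data, \citet{dvr} obtained an $\epsilon^{-3}$ complexity with compression in both directions. Their methods, DVR-Sign and DVR-Q, accumulate compressed gradient increments at the server. The $\epsilon^{-3}$ term is multiplied by $a$ for DVR-Sign and by $a^{3/2}$ for DVR-Q, where $a=1+\omega$ and $\omega$ is the relative variance of the compressor. For the scaled stochastic sign, $a=d$.

The closest other method is DASHA-MVR \citep{dasha}, which builds on MARINA \citep{marina}. Its $\epsilon^{-3}$ term is free of $a$, but it broadcasts uncompressed iterates and pays a term $\omega/(\sqrt n\epsilon^2)$. Neither its bound nor that of DVR-Sign dominates the other. Two-way compression without mean-squared smoothness is studied by \citet{huang}, \citet{ef21p} and \citet{begunov}. \citet{iosub} remove $\omega$ from the leading term for convex problems.

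On the side of lower bounds, \citet{arjevani} prove the $\epsilon^{-3}$ bound in a dimension that grows polynomially in $1/\epsilon$. This does not cover a small $\ell_1$ target, which corresponds to a Euclidean accuracy below $d^{-1/2}$. Low-dimensional bounds are known for exact gradients on one machine \citep{lowdim}. The $\ell_1$ bounds of \citet{tao} concern particular algorithms. The compression bounds of \citet{huang} and \citet{tyurin} concern the bounded-variance model.

This paper determines the cost of compression under mean-squared smoothness. Table~\ref{tab:main} compares the results. There $\sigma$ measures the sampling noise, $\zeta$ the heterogeneity, and $H$ the size of the stochastic gradients.

\begin{table}[ht]
\centering\small
\caption{Rounds in units of $L\Delta/\epsilon^2$, without constants and start-up costs. The criteria are $\E\normone{\nabla f}\le\sqrt d\,\epsilon$ and the stronger $\E\norm{\nabla f}\le\epsilon$. The DVR rows use the best tuning of their theorems.}
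\label{tab:main}
\begin{tabular}{llll}
\toprule
Method & Downlink & Norm & Rounds\\
\midrule
DASHA-MVR & uncompressed & $\ell_2$ & $1+\frac{\sigma}{n\epsilon}+\frac a{\sqrt n}$\\[3pt]
DVR-Sign & signs & $\ell_1$ & $1+\frac{aH}{n\epsilon}$\\[3pt]
Theorem~\ref{thm:upper} & signs & both & $1+\frac{\sigma}{n\epsilon}+\frac an\min\{\sqrt n,\frac H\epsilon,\frac\zeta\epsilon+\log^2(2a)\}$\\[3pt]
Theorem~\ref{thm:lower} (lower bound) & any & both & $1+\frac{\sigma}{n\epsilon}+\frac an\min\{\sqrt n,\frac\zeta\epsilon\}$\\
\midrule
DVR-Q & compressed & $\ell_2$ & $a+\frac{a^{3/2}H}{n\epsilon}$\\[3pt]
Theorems~\ref{thm:upper} and~\ref{thm:lower} & compressed & both & $a+\frac{\sigma}{n\epsilon}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our contributions.}
\begin{itemize}
\item We give a multiscale tracker that uses one compressed message per worker and round. In its complexity, $a$ multiplies the heterogeneity and, apart from a start-up cost, does not multiply the sampling noise. For long horizons it improves the two rates of \citet{dvr} by factors $a^{1/3}$ and $a^{1/2}$.
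\item We prove a lower bound for all randomized algorithms in polylogarithmic dimension, with every local objective $L$-smooth. Under the assumptions of \citet{dvr}, it matches the upper bound in $d$, $n$, $a$ and $\epsilon$, with no logarithmic gap.
\item For finite sums with enough components per worker, we obtain the oracle complexities $O(M+d\sqrt M\epsilon^{-2})$ and $O(M+\sqrt M\epsilon^{-2})$ for $\ell_1$ and $\ell_2$ norms at most $\epsilon$. The bounds of \citet{dvr} have extra factors $\sqrt a$ and $a$.
\end{itemize}

\section{Assumptions}
Throughout, $C$ and $c$ denote positive absolute constants that may change between lines. For vectors indexed by workers, a bar denotes their average. We set $\Sign(0)=1$ and $g_j=\nabla F_j$. Known numbers $\Delta,G>0$ satisfy
\[
f(x_1)-\inf f\le\Delta,\qquad \frac1n\sum_j\norm{\nabla f_j(x_1)}^2\le G^2.
\]
The number $G$ concerns only the starting point and appears only inside a logarithm.

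\begin{assumption}\label{ass:oracle}
For all $j,x,y$, we have $\E g_j(x;\xi)=\nabla f_j(x)$ and
\[
\E\norm{g_j(x;\xi)-\nabla f_j(x)}^2\le\sigma^2,\qquad
\E\norm{g_j(x;\xi)-g_j(y;\xi)}^2\le L^2\norm{x-y}^2.
\]
Moreover, for some $\zeta\in[0,\infty]$ and $H\in(0,\infty]$,
\begin{equation}
\frac1n\sum_j\norm{\nabla f_j(x)-\nabla f(x)}^2\le\zeta^2,\qquad
\E\norm{g_j(x;\xi)}^2\le H^2.
\label{eq:optional}
\end{equation}
\end{assumption}
\noindent\textbf{Remark:} Both conditions in \eqref{eq:optional} are optional, since $\zeta$ and $H$ may be infinite. We take $\sigma\le H$ without loss of generality. The setting of \citet{dvr} is the case $H<\infty$, $\sigma=G=H$, $\zeta=\infty$. Each $f_j$ is $L$-smooth, so $\norm{\nabla f(x_1)}^2\le2L\Delta$.

\begin{assumption}\label{ass:compressor}
For every $v$, $\E Q(v)=v$ and $\E\norm{Q(v)-v}^2\le\omega\norm v^2$. Different calls use independent randomness. We write $a=1+\omega$.
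\end{assumption}

A \emph{round} has three steps. Each worker draws one sample and evaluates it at no more than two points. Each worker then sends $Q(u)$ to the server, for one vector $u$ of its choice. Finally, the server broadcasts one common message. With a \emph{sign downlink} this is a vector in $\{\pm1\}^d$, and we set $b=1$. With a \emph{compressed downlink} it has the form $Q(u)$, and we set $b=a$. All parties have memory and share a random seed. The server produces the output. Our round counts include initialization.

\begin{assumption}[Finite sums]\label{ass:fs}
Every $\nabla f_{j,i}$ is $L$-Lipschitz, and the first inequality in \eqref{eq:optional} holds for some $\zeta\in[0,\infty]$.
\end{assumption}

\section{The proposed method}
\subsection{DVR and the limitation of a single time scale}
The methods above start from the STORM estimator \citep{storm},
\begin{equation}
v_t^j=g_j(x_t;\xi_t^j)+(1-\beta)\big[v_{t-1}^j-g_j(x_{t-1};\xi_t^j)\big].
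\label{eq:storm}
\end{equation}
Suppose that steps have length at most $\eta$, and put $\delta=L\eta$. DVR compresses $v_t^j-(1-\beta)v_{t-1}^j$, and each compression error stays in the server's estimate for about $1/\beta$ rounds. The resulting bound on the squared error is of order $(a/n)(\beta H^2+\delta^2/\beta)$, which is at least $(a/n)\delta H$. DASHA corrects each compression error within about $a$ rounds and obtains $(a/n)a\delta^2$.

Both bounds treat all changes of $v_t^j$ alike, although its parts behave differently. Over $w$ steps the sampling error moves by about $\sqrt w\,\delta$, whereas $\nabla f_j-\nabla f$ moves by at most about $\min\{w\delta,\zeta\}$. We exploit this by transmitting changes over all dyadic time scales up to order $a$.

\subsection{Tracking the global gradient on many time scales}
Let $J=\lceil\log_2(8a)\rceil$ and $\gamma_\ell=2^{-\ell}$. Worker $j$ has channels $1,\ldots,J$ and one slow channel $\star$. For $t\ge2$ their residuals are
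\begin{equation}
r_{\ell,t}^j=(1-\gamma_\ell)r_{\ell,t-1}^j+v_t^j-v_{t-1}^j,\qquad
r_{\star,t}^j=v_t^j-v_1^j-h_{t-1}^j,
\label{eq:residuals}
\end{equation}
where $r_{\ell,1}^j=h_1^j=0$. Each worker independently draws a channel $I_t^j$ from a distribution $p$ with $p_\star=1/2$, using the shared seed. It compresses and sends only the residual of that channel. For every channel $\ell$, including $\star$, the server then has the unbiased estimate
\[
\hat r_{\ell,t}^j=p_\ell^{-1}\mathbf 1\{I_t^j=\ell\}\,Q(r_{\ell,t}^j).
\]
The worker sets $h_t^j=h_{t-1}^j+\gamma_J\hat r_{\star,t}^j$, and the server maintains the average $\bar h_t$. Starting from $z_{\ell,1}=0$, the server computes
\begin{equation}
z_{\ell,t}=(1-2\gamma_\ell)z_{\ell,t-1}+\frac{\gamma_\ell}n\sum_j\hat r_{\ell,t}^j,\qquad
z_t=z_1+\bar h_t+\sum_{\ell=1}^Jz_{\ell,t}.
\label{eq:server}
\end{equation}
Every party stores $O(J)$ vectors.

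The initial estimate $z_1$ of $\bar v_1$ takes $2W$ rounds. Starting from $c^j=0$, worker $j$ first performs $W$ updates $c^j\leftarrow c^j+Q(v_1^j-c^j)/a$ and sends each compressed vector. It then sends $W$ independent compressions of the remaining difference $v_1^j-c^j$. The server defines $z_1$ as $\bar c$ plus the average of these last $nW$ messages.

Several ingredients are known. Separating the estimator from its transmission is the idea of DASHA. The vectors $h^j$ are DIANA shifts \citep{diana}, and repeated residual compression is used by \citet{huang}. The dyadic decomposition is analogous to the tree mechanism for private running sums \citep{dwork}. What we add is the combination \eqref{eq:residuals}--\eqref{eq:server} and its analysis.

\subsection{The compressed update for the server}
\paragraph{Sign downlink.} Let $U_t$ be a fresh Haar orthogonal matrix drawn from the shared seed. The server broadcasts $\Sign(U_tz_t)$, and the direction is
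\begin{equation}
s_t=U_t^\top\Sign(U_tz_t)/\sqrt d.
\label{eq:sign}
\end{equation}
Rotating before taking signs follows \citet{drive}. For the $\ell_1$ guarantee in the setting of \citet{dvr}, the plain choice $U_t=I$ is enough.

\paragraph{Compressed downlink.} All parties keep a vector $y_t$, with $y_0=0$. The server broadcasts $Q(z_t-y_{t-1})$, and everyone sets
\begin{equation}
y_t=y_{t-1}+Q(z_t-y_{t-1})/a,\qquad s_t=y_t/\norm{y_t},
\label{eq:qdown}
\end{equation}
with $s_t=0$ if $y_t=0$. For both downlinks, $\norm{s_t}\le1$.

\begin{algorithm}[ht]
\caption{Multiscale DVR}
\label{alg:main}
\begin{algorithmic}[1]
\Require $x_1,K,W,\eta,\beta,p$, compressor $Q$.
\State During $K$ rounds, worker $j$ averages $K$ sample gradients at $x_1$ to form $v_1^j$.
\State During $2W$ rounds, the server obtains $z_1$.
\For{$t=1,\ldots,K$}
\If{$t\ge2$}
\State Worker $j$ computes \eqref{eq:storm} and \eqref{eq:residuals}, sends one compressed residual, and updates $h_t^j$.
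\State The server computes $z_t$ by \eqref{eq:server}.
\EndIf
\State The server broadcasts, and all parties form $s_t$ by \eqref{eq:sign} or \eqref{eq:qdown}.
\State $x_{t+1}=x_t-\eta s_t$.
\EndFor
\State \Return $x_\tau$, with $\tau$ uniform on $\{1,\ldots,K\}$ and independent of the run.
\end{algorithmic}
\end{algorithm}

\section{Stochastic guarantees}
\subsection{The upper bound}
For each channel, let $S_\ell=(nK)^{-1}\sum_j\sum_{t=2}^K\E\norm{r_{\ell,t}^j}^2$. The first result does not depend on how the $v_t^j$ are generated.

\begin{theorem}\label{thm:track}
Let Assumption~\ref{ass:compressor} hold and let all $p_\ell>0$. Suppose that each $v_t^j$ is square integrable and is determined before the channel draws of step $t$. Then
\[
\frac1K\sum_{t=1}^K\E\norm{z_t-\bar v_t}^2
\le\E\norm{z_1-\bar v_1}^2+\frac{5a}n\sum_{\ell=1}^J\frac{\gamma_\ell S_\ell}{p_\ell}.
\]
\end{theorem}

We now choose the parameters. For $\epsilon>0$, define
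\begin{equation}
\Lambda=\min\Big\{\sqrt n,\ \frac H\epsilon,\ \frac\zeta\epsilon+J^2\Big\},\qquad
\chi=b+\frac\sigma{n\epsilon}+\frac{a\Lambda}n,\qquad \delta=\frac\epsilon\chi.
\label{eq:chi}
\end{equation}
Set $\eta=\delta/L$, $\beta=\delta/(\delta+\sigma)$, and
\[
K=\left\lceil\frac{\chi L\Delta}{\epsilon^2}+\frac{\sigma^2}{n\epsilon^2}+\frac\sigma\epsilon\sqrt{\frac an}\right\rceil,\qquad
W=\left\lceil a\log\Big(1+\frac{G^2+\sigma^2/K}{n\epsilon^2}\Big)\right\rceil.
\]
Let $\theta$ be $2^J$, $H/\delta$ or $(\zeta+\epsilon)/\delta$, according to whether the first, second or third entry attains $\Lambda$. Ties are broken arbitrarily. For $1\le\ell\le J$, put
\begin{equation}
w_\ell=\min\{2^\ell/\theta,\theta/2^\ell\},\qquad
p_\ell=\frac{1/J+\sqrt{w_\ell}}{2\sum_{i=1}^J(1/J+\sqrt{w_i})}.
\label{eq:weights}
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:oracle} and~\ref{ass:compressor}, Algorithm~\ref{alg:main} with these parameters and either downlink satisfies
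\[
d^{-1/2}\,\E\normone{\nabla f(x_\tau)}\le\E\norm{\nabla f(x_\tau)}\le C\epsilon.
\]
Its total number of rounds is
\begin{equation}
O\left(\frac{L\Delta}{\epsilon^2}\Big[b+\frac\sigma{n\epsilon}
+\frac an\min\Big\{\sqrt n,\frac H\epsilon,\frac\zeta\epsilon+J^2\Big\}\Big]+N_0\right),
\label{eq:upper}
\end{equation}
where $N_0=1+\frac{\sigma^2}{n\epsilon^2}+\frac\sigma\epsilon\sqrt{a/n}+a\log(1+\frac{G^2}{n\epsilon^2})$. If the parameters are set with $\zeta=\infty$, then $\E\normone{\nabla f(x_\tau)}\le C\sqrt d\,\epsilon$ also holds with $U_t=I$.
\end{theorem}
\noindent\textbf{Remark:} The bound can be polynomially smaller than the best of the earlier ones. Take a sign downlink, $a=n$, $\zeta\le\epsilon J^2$, $\sqrt n\,\epsilon\le\sigma\le n\epsilon$, and $\sigma^2+G^2=O(L\Delta)$. The DVR and DASHA-MVR bounds are then at least of order $\sqrt n\,L\Delta/\epsilon^2$, whereas \eqref{eq:upper} is $O(\log^2(2n)\,L\Delta/\epsilon^2)$.

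\subsection{The matching lower bound}
The \emph{erasure compressor} returns $av$ with probability $1/a$ and $0$ otherwise. It satisfies Assumption~\ref{ass:compressor}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $\zeta<\infty$, $0<\epsilon\le c\min\{\zeta,L\Delta/(\sigma+\zeta)\}$, and
\[
N_*=\frac{L\Delta}{\epsilon^2}\Big[b+\frac\sigma{n\epsilon}+\frac an\min\Big\{\sqrt n,\frac\zeta\epsilon\Big\}\Big],
\qquad d\ge C\log^2(nN_*).
\]
Consider any randomized algorithm that uses at most $cN_*$ rounds with the erasure compressor. There is an instance of Assumption~\ref{ass:oracle}, with $f(x_1)-\inf f\le\Delta$ and $H^2=C(L\Delta+\sigma^2+\zeta^2)$, on which its output $\hat x$ satisfies
\[
\E\norm{\nabla f(\hat x)}\ge d^{-1/2}\,\E\normone{\nabla f(\hat x)}\ge2\epsilon.
\]
The bound with $b=1$ holds even if the downlink is unrestricted.
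\end{theorem}

By the \emph{minimax complexity} we mean the least number of rounds in which one algorithm reaches the target on all admissible instances and compressors.

\begin{corollary}\label{cor:minimax}
Let $n\ge2$, and let the target be either $\E\norm{\nabla f}\le\epsilon$ or $\E\normone{\nabla f}\le\sqrt d\,\epsilon$.
\begin{enumerate}
\item[(i)] Let $H=\infty$, $\sigma,\zeta\le\sqrt{L\Delta}$, $G^2=\zeta^2+2L\Delta$, $\epsilon\le c\zeta/J^2$ and $d\ge C\log^2(nN_*)$. Then the minimax complexity is $\Theta(N_*)$.
\item[(ii)] In the setting of \citet{dvr}, treat $L,H,\Delta$ as constants. For $\epsilon$ below a constant and $d$ above a constant multiple of $\log^2(na/\epsilon)$, the minimax complexity is
\[
\Theta\left(\frac b{\epsilon^2}+\frac1{n\epsilon^3}+\min\Big\{\frac a{n\epsilon^3},\frac a{\sqrt n\,\epsilon^2}\Big\}\right).
\]
\end{enumerate}
The upper bounds hold for all $n,d\ge1$.
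\end{corollary}
\noindent\textbf{Remark:} Solving (ii) for $\epsilon$ gives the rates in the abstract. The DVR-Sign rate agrees with the minimax rate for $N\le a\sqrt n$ and exceeds it by a factor of order $a^{1/3}$ for $N\ge a^3\sqrt n+n^2$. The lower bound concerns the worst compressor allowed by Assumption~\ref{ass:compressor}, and a particular compressor may be easier. We do not claim that \eqref{eq:upper} is tight when $\zeta\ll\epsilon J^2$ or when $N_0$ dominates.

\section{The proposed method for finite-sum problems}
Only the local estimator changes. At steps $1,1+m,1+2m,\ldots$, worker $j$ sets $\tilde x=x_t$ and computes $\nabla f_j(\tilde x)$ without sending it. It starts from $v_1^j=\nabla f_j(x_1)$. It then runs \eqref{eq:storm} with $\beta=1/m$, a uniform index $i$, and the SVRG oracle \citep{svrg}
\[
g_j(x;i)=\nabla f_{j,i}(x)-\nabla f_{j,i}(\tilde x)+\nabla f_j(\tilde x).
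\]
A similar mixture of estimators appears in ZeroSARAH \citep{zerosarah}. In \eqref{eq:chi}, take $H=\infty$ and replace $\sigma/(n\epsilon)$ by $\sqrt{m/n}$. Omit the terms containing $\sigma$ from $K$ and $W$. A step now uses three component gradients per worker, in addition to the snapshots.

\begin{theorem}\label{thm:fs}
Under Assumptions~\ref{ass:compressor} and~\ref{ass:fs}, this method satisfies $\E\norm{\nabla f(x_\tau)}\le C\epsilon$. It communicates $K+2W$ times and evaluates
\[
N_{\rm grad}=O\Big(M+\frac{L\Delta}{\epsilon^2}\big[\sqrt M+nb+a\Lambda\big]\Big)
\]
component gradients, where $\Lambda\le\sqrt n$.
\end{theorem}
\noindent\textbf{Remark:} For $m\ge\max\{nb^2,a^2\}$, this is the centralized order $O(M+\sqrt M L\Delta\epsilon^{-2})$ of SPIDER \citep{spider}. DASHA-PAGE \citep{dasha} attains that order with an uncompressed downlink. Replacing $\epsilon$ by $\epsilon/\sqrt d$ gives the $\ell_1$ bound.

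\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Proofs for the stochastic upper bound}
\label{app:upper}
\subsection{Server tracking}
\begin{proof}[Proof of Theorem~\ref{thm:track}]
Fix a worker and omit its index. Put $u_t=v_t-v_1$. For $0\le\ell\le J$, define
\[
m_{\ell,1}=0,\qquad m_{\ell,t}=m_{\ell,t-1}+\gamma_\ell(u_t-m_{\ell,t-1}).
\]
Then $m_{0,t}=u_t$. For $\ell\ge1$ and $t\ge2$, induction in \eqref{eq:residuals} gives $r_{\ell,t}=u_t-m_{\ell,t-1}$. Let $d_{\ell,t}=m_{\ell-1,t}-m_{\ell,t}$. Since $\gamma_{\ell-1}=2\gamma_\ell$ and $u_t-m_{\ell-1,t-1}=r_{\ell,t}-d_{\ell,t-1}$, we have
\begin{equation}
d_{\ell,t}=(1-2\gamma_\ell)d_{\ell,t-1}+\gamma_\ell r_{\ell,t},\qquad
u_t=m_{J,t}+\sum_{\ell=1}^Jd_{\ell,t}.
\label{eq:bands}
\end{equation}
For the slow channel,
\begin{equation}
h_t-m_{J,t}=(1-\gamma_J)(h_{t-1}-m_{J,t-1})+\gamma_J(\hat r_{\star,t}-r_{\star,t}).
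\label{eq:slow}
\end{equation}
Define $k_\ell(i)=\gamma_\ell(1-2\gamma_\ell)^i$ and $k_\star(i)=\gamma_J(1-\gamma_J)^i$ for $i\ge0$, with $0^0=1$. They satisfy $\sum_ik_\ell(i)^2\le\gamma_\ell$ and $\sum_ik_\star(i)^2\le\gamma_J$. Comparing \eqref{eq:server} with \eqref{eq:bands} and \eqref{eq:slow} yields
\[
z_t-\bar v_t=z_1-\bar v_1+\frac1n\sum_j\sum_{s=2}^tX_{t,s}^j,\qquad
X_{t,s}^j=\sum_{\ell\in\{1,\ldots,J,\star\}}k_\ell(t-s)(\hat r_{\ell,s}^j-r_{\ell,s}^j).
\]
Given the history before the channel draws of step $s$, the vectors $X_{t,s}^j$ are centered and independent over $j$. Hence, for fixed $t$, the vector $z_1-\bar v_1$ and all the $X_{t,s}^j$ are orthogonal in $L^2$. A worker uses exactly one channel, so bounding the variance by the second moment gives
\[
\E\norm{X_{t,s}^j}^2\le a\sum_{\ell\in\{1,\ldots,J,\star\}}\frac{k_\ell(t-s)^2}{p_\ell}\E\norm{r_{\ell,s}^j}^2.
\]
Summing over $t$, $s$ and $j$, we obtain
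\begin{equation}
\frac1K\sum_t\E\norm{z_t-\bar v_t}^2\le\E\norm{z_1-\bar v_1}^2
+\frac an\Big(2\gamma_JS_\star+\sum_{\ell=1}^J\frac{\gamma_\ell S_\ell}{p_\ell}\Big).
\label{eq:pretrack}
\end{equation}
The same calculation, applied to \eqref{eq:slow} for each worker, shows that
\[
\frac1{nK}\sum_{j,t}\E\norm{h_t^j-m_{J,t}^j}^2\le2a\gamma_JS_\star\le S_\star/4.
\]
Because $r_{\star,t}=r_{J,t}-(h_{t-1}-m_{J,t-1})$, Minkowski's inequality gives $\sqrt{S_\star}\le\sqrt{S_J}+\sqrt{S_\star}/2$. All second moments are finite by induction on $t$, so $S_\star\le4S_J$. Since $p_J\le1/2$, it follows that $2\gamma_JS_\star\le4\gamma_JS_J/p_J$. Inserting this in \eqref{eq:pretrack} completes the proof.
\end{proof}

\subsection{Local errors and initialization}
From now on we use the parameters of Theorem~\ref{thm:upper}. They satisfy
\begin{equation}
\delta\le b\delta\le\epsilon,\qquad \frac{\sigma\delta}n\le\epsilon^2,\qquad
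\frac{a\Lambda\delta}n\le\epsilon,\qquad \frac{L\Delta}K\le\delta\epsilon,\qquad \frac{\sigma^2}{nK}\le\epsilon^2.
\label{eq:budget}
\end{equation}
Also $L\norm{x_t-x_{t-1}}\le\delta$ on every sample path.

Let $e_t^j=v_t^j-\nabla f_j(x_t)$, and let $D(x)=g_j(x;\xi_t^j)-\nabla f_j(x)$ be the current sampling error. By \eqref{eq:storm},
\begin{equation}
e_t^j=(1-\beta)e_{t-1}^j+\nu_t^j,\qquad
\nu_t^j=\beta D(x_t)+(1-\beta)[D(x_t)-D(x_{t-1})].
\label{eq:local}
\end{equation}
Given the past, the $\nu_t^j$ are centered and independent over $j$. Their root mean square is at most $\beta\sigma+(1-\beta)\delta=2\beta\sigma\le2\delta$. Since $\E\norm{e_1^j}^2\le\sigma^2/K$, unrolling \eqref{eq:local} gives
\begin{equation}
\E\norm{e_t^j}^2\le\frac{\sigma^2}K+4\beta\sigma^2\le5\sigma^2,\qquad
\E\norm{\bar e_t}^2\le\frac{\sigma^2}{nK}+\frac{4\sigma\delta}n\le5\epsilon^2.
\label{eq:local-bounds}
\end{equation}

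We next record the standard inequality for a shift update. For fixed $u,w,v$,
\begin{equation}
\E\norm{u+Q(w-u)/a-v}^2\le(1-1/a)\norm{u-v}^2+\norm{w-v}^2/a.
\label{eq:shift}
\end{equation}
Indeed, the squared norm of the mean equals the right side minus $\omega a^{-2}\norm{w-u}^2$, and the variance is at most $\omega a^{-2}\norm{w-u}^2$.

Apply \eqref{eq:shift} with $w=v=v_1^j$. After $W$ updates, the average of $\E\norm{v_1^j-c^j}^2$ over workers is at most $e^{-W/a}(G^2+\sigma^2/K)$. The next $nW$ compression errors are centered and conditionally independent. Using $xe^x\ge e^x-1$ and the definition of $W$, we get
\begin{equation}
\E\norm{z_1-\bar v_1}^2\le\frac{G^2+\sigma^2/K}{n(W/a)e^{W/a}}
\le\frac{G^2+\sigma^2/K}{n(e^{W/a}-1)}\le\epsilon^2.
\label{eq:init}
\end{equation}

\subsection{The residual on each time scale}
Write $\Gamma=K^{-1}\sum_{t=1}^K\E\norm{\nabla f(x_t)}$. It is finite because the steps are bounded.

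\begin{lemma}\label{lem:scales}
For $1\le\ell\le J$ and $\gamma=\gamma_\ell$,
\begin{align}
\gamma S_\ell&\le C\min\{\delta^2/\gamma,\ \gamma H^2\},\label{eq:scale-H}\\
\gamma S_\ell&\le C\min\{\delta^2/\gamma,\ \gamma\zeta^2\}+C\delta(\epsilon+\Gamma).\label{eq:scale-zeta}
\end{align}
\end{lemma}
\begin{proof}
For a sequence $\phi$, define the linear filter $\mathcal R$ by $(\mathcal R\phi)_1=0$ and $(\mathcal R\phi)_t=(1-\gamma)(\mathcal R\phi)_{t-1}+\phi_t-\phi_{t-1}$. Thus $r_\ell^j=\mathcal Rv^j$. If the increments of $\phi$ have norm at most $\delta$, then $\norm{(\mathcal R\phi)_t}\le\delta/\gamma$. Moreover, for $t\ge2$,
\begin{equation}
(\mathcal R\phi)_t=\phi_t-\mu_t-(1-\gamma)^{t-2}\phi_1,\qquad
\mu_t=\gamma\sum_{s=2}^{t-1}(1-\gamma)^{t-1-s}\phi_s.
\label{eq:convex}
\end{equation}
This is $\phi_t$ minus a convex combination of earlier terms. So $\mathcal R$ at most doubles a root mean square bound that holds uniformly in $t$.

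\emph{Sampling error.} Let $c_i=\beta\sum_{u=0}^{i-1}(1-\beta)^u(1-\gamma)^{i-1-u}$. From \eqref{eq:local},
\[
(\mathcal Re^j)_t=-c_{t-1}e_1^j+\sum_{s=2}^t\big[(1-\gamma)^{t-s}-c_{t-s}\big]\nu_s^j.
\]
Young's convolution inequality gives $\sum_ic_i^2\le1/\gamma$. As $c_i\ge0$, the squares of the bracketed coefficients sum to at most $2/\gamma$. Also $c_i\le\beta\min\{i,1/\gamma\}$, so $c_{t-1}^2\le\beta^2K/\gamma$. By orthogonality,
\begin{equation}
\gamma\E\norm{(\mathcal Re^j)_t}^2\le\beta^2K\,\E\norm{e_1^j}^2+8\delta^2\le9\delta^2.
\label{eq:noise-scale}
\end{equation}
The sequence $\nabla f_j(x_t)$ has increments of norm at most $\delta$. Hence $\gamma S_\ell\le2\delta^2/\gamma+18\delta^2\le20\delta^2/\gamma$. By \eqref{eq:local-bounds} and $\sigma\le H$, we also have $\E\norm{v_t^j}^2\le CH^2$, so \eqref{eq:convex} gives $S_\ell\le CH^2$. This proves \eqref{eq:scale-H}.

\emph{Heterogeneity.} The sequences $\phi_t^j=\nabla f_j(x_t)-\nabla f(x_t)$ have increments of norm at most $2\delta$ and root mean square over $j$ at most $\zeta$. Therefore
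\begin{equation}
\frac\gamma n\sum_j\norm{(\mathcal R\phi^j)_t}^2\le4\min\{\delta^2/\gamma,\gamma\zeta^2\}.
\label{eq:het-scale}
\end{equation}

\emph{The common gradient.} Let $\phi_t=\nabla f(x_t)$ and $R_t=\norm{(\mathcal R\phi)_t}\le\delta/\gamma$. By \eqref{eq:convex},
\[
R_t^2\le R_t\big(\norm{\phi_t}+\norm{\mu_t}+(1-\gamma)^{t-2}\norm{\phi_1}\big)
\le\frac\delta\gamma(\norm{\phi_t}+\norm{\mu_t})+\frac{R_t^2}2+\frac{(1-\gamma)^{2t-4}}2\norm{\phi_1}^2.
\]
We have $\sum_t\norm{\mu_t}\le\sum_t\norm{\phi_t}$ and $\norm{\phi_1}^2\le2L\Delta$. Summing over $2\le t\le K$ and using \eqref{eq:budget} gives
\begin{equation}
\frac\gamma K\sum_t\E R_t^2\le4\delta\Gamma+\frac{2L\Delta}K\le4\delta(\Gamma+\epsilon).
\label{eq:common-scale}
\end{equation}
Finally, $v_t^j$ is the sum of the three sequences just considered. Combining \eqref{eq:noise-scale}, \eqref{eq:het-scale} and \eqref{eq:common-scale} proves \eqref{eq:scale-zeta}.
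\end{proof}

\subsection{Descent}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Summing two geometric series shows that $\sum_\ell\sqrt{w_\ell}\le7$. Thus \eqref{eq:weights} gives $p_\ell\ge(1/J+\sqrt{w_\ell})/16$, and
\[
\sum_{\ell=1}^Jw_\ell/p_\ell\le112,\qquad \sum_{\ell=1}^J1/p_\ell\le16J^2.
\]
Note also that $\min\{\delta^2/\gamma_\ell,\gamma_\ell(\delta\theta)^2\}=\delta^2\theta w_\ell$. We bound $V=(a/n)\sum_{\ell=1}^J\gamma_\ell S_\ell/p_\ell$ for each choice of $\theta$, using \eqref{eq:budget}.
\begin{itemize}
\item If $\Lambda=\sqrt n$ and $\theta=2^J\le16a$, then $\delta^2/\gamma_\ell=\delta^2\theta w_\ell$. So \eqref{eq:scale-H} gives $V\le Ca^2\delta^2/n\le C\epsilon^2$.
\item If $\Lambda=H/\epsilon$ and $\theta=H/\delta$, then \eqref{eq:scale-H} gives $V\le Ca\delta H/n\le C\epsilon^2$.
\item In the third case, \eqref{eq:scale-zeta} gives $V\le C(a\delta/n)[\zeta+\epsilon+J^2(\epsilon+\Gamma)]\le C\epsilon(\epsilon+\Gamma)$.
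\end{itemize}
Put $g_t=\nabla f(x_t)$, $E_t=\E\norm{z_t-g_t}^2$ and $\overline E=K^{-1}\sum_tE_t$. Theorem~\ref{thm:track}, \eqref{eq:local-bounds} and \eqref{eq:init} imply
\begin{equation}
\overline E\le C\epsilon(\epsilon+\Gamma),\qquad\text{and }\overline E\le C\epsilon^2\text{ in the first two cases.}
\label{eq:E}
\end{equation}
Smoothness gives $f(x_{t+1})\le f(x_t)-\eta\langle g_t,s_t\rangle+L\eta^2/2$. Telescoping,
\begin{equation}
\frac1K\sum_t\E\langle g_t,s_t\rangle\le\frac{L\Delta}{\delta K}+\frac\delta2\le2\epsilon.
\label{eq:descent}
\end{equation}

\emph{Sign downlink.} A standard Gaussian vector is the product of its norm, whose mean is at most $\sqrt d$, and an independent uniform direction. Hence a coordinate of a uniform unit vector has mean absolute value at least $\sqrt{2/(\pi d)}$. Averaging over $U_t$ therefore gives $\E_U\langle z_t,s_t\rangle=\E_U\normone{U_tz_t}/\sqrt d\ge\frac34\norm{z_t}$. Consequently,
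\[
\E_U\langle g_t,s_t\rangle\ge\tfrac34\norm{g_t}-2\norm{z_t-g_t},
\]
and \eqref{eq:descent} yields $\Gamma\le C(\epsilon+\overline E^{1/2})$.

\emph{Compressed downlink.} Here $\langle g_t,s_t\rangle\ge\norm{g_t}-2\norm{y_t-g_t}$. Let $Y_t=\E\norm{y_t-g_t}^2$. By \eqref{eq:shift}, Young's inequality and $\norm{g_t-g_{t-1}}\le\delta$,
\[
Y_1\le2L\Delta+\frac{E_1}a,\qquad
Y_t\le\Big(1-\frac1{2a}\Big)Y_{t-1}+2a\delta^2+\frac{E_t}a\quad(t\ge2).
\]
Summing and using \eqref{eq:budget} with $b=a$, we find
\[
\frac1K\sum_tY_t\le\frac{4aL\Delta}K+4a^2\delta^2+2\overline E\le8\epsilon^2+2\overline E.
\]
So again $\Gamma\le C(\epsilon+\overline E^{1/2})$.

For both downlinks, \eqref{eq:E} now gives $\Gamma\le C\epsilon+C\sqrt{\epsilon\Gamma}$. Hence $\E\norm{\nabla f(x_\tau)}=\Gamma\le C\epsilon$.

If $U_t=I$, then $\langle g_t,s_t\rangle\ge\normone{g_t}/\sqrt d-2\norm{z_t-g_t}$. With $\zeta=\infty$ the third case does not occur, so \eqref{eq:E} and \eqref{eq:descent} give the $\ell_1$ bound directly.

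The algorithm uses $2K+2W$ rounds. Since $K^2\ge a\sigma^2/(n\epsilon^2)$,
\[
W\le1+a\log\Big(1+\frac{G^2}{n\epsilon^2}\Big)+\frac{a\sigma^2}{Kn\epsilon^2}\le N_0+K.
\]
This proves \eqref{eq:upper}.
\end{proof}

\section{Proofs for the lower bound}
The proof follows the zero-chain method of \citet{carmon} and \citet{arjevani}, and uses their soft projection. Delaying a chain by compression is due to \citet{huang}. Spreading a weak signal over Gaussian observations is standard in distributed estimation \citep{zhang}. We arrange the chain along a binary tree, so that its links reuse a logarithmic number of coordinate blocks. Apart from the problem parameters, notation in this appendix is local. We take $x_1=0$.

We use two published facts.
\begin{itemize}
\item If $u$ is uniform on the unit sphere of $\R^k$ and $\norm\rho\le1$, then $\Pr(\langle u,\rho\rangle\ge0.1)\le e^{-k/200}$ \citep[Lemma~2.2]{ball}.
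\item There is an absolute $\kappa\in(0,1]$ such that, for every $d\ge2d_0$, some linear isometry $A:\R^{d_0}\to\R^d$ satisfies $\normone{Az}\ge\kappa\sqrt d\norm z$ for all $z$ \citep{kashin}.
\end{itemize}

\subsection{A long chain in low dimension}
Take a complete binary tree whose leaves have height $0$ and whose root has height $q\ge1$. Number its $T=2^{q+1}-1$ nodes in post-order, so that the root is $T$. The left and right children of $\nu$ are written $\nu0$ and $\nu1$.

The variable $x$ consists of $2q+1$ blocks in $\R^k$. The root has its own block. At each lower height, all left children share one block and all right children share another. Let $x_\nu$ denote the block of $\nu$. A node or block of height $i$ has scale $2^{i/2}$, and $R_\nu$ denotes the scale of $\nu$. Each node has a unit vector $u_\nu\in\R^k$. Define
\[
\rho(z)=\frac z{\sqrt{1+\norm z^2}},\qquad \rho_\nu=\rho(x_\nu/R_\nu),\qquad
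y_\nu=\langle u_\nu,\rho_\nu\rangle\in(-1,1).
\]
For $y=\langle u,\rho(z)\rangle$ and $e=(1-\norm\rho^2)^{1/2}$, differentiation in $z$ gives
\begin{equation}
\nabla y=e(u-y\rho),\qquad \nabla^2y=-e^2(u\rho^\top+\rho u^\top+yI-3y\rho\rho^\top).
\label{eq:rho}
\end{equation}

Fix smooth nondecreasing gates $\varphi,\alpha,\psi:\R\to[0,1]$ with the following properties:
\begin{itemize}
\item $\varphi=0$ on $(-\infty,0.1]$ and $\varphi'\ge1$ on $[0.2,0.5]$;
\item $\alpha=0$ on $(-\infty,0.2]$ and $\alpha=1$ on $[0.3,\infty)$;
\item $\psi=0$ on $(-\infty,0.4]$ and $\psi=1$ on $[0.5,\infty)$.
\end{itemize}
In particular, $1-\alpha$ and $\psi$ have disjoint closed supports. Write $\varphi_\nu=\varphi(y_\nu)$, and define $\alpha_\nu$ and $\psi_\nu$ in the same way. For $\nu$ of height $i$, define recursively
\begin{align*}
B_\nu&=V_{\nu0}+\psi_{\nu0}V_{\nu1}+\psi_{\nu0}\psi_{\nu1}R_\nu(1+y_\nu),\\
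V_\nu&=(1-\alpha_\nu)B_\nu+\alpha_\nu D_i+R_\nu\varphi_\nu.
\end{align*}
The missing children of a leaf are given the values $V=0$ and $\psi=1$. The constants are $D_0=2$ and $D_i=2(D_{i-1}+2^{(i-1)/2})+2\cdot2^{i/2}$. By induction, $0\le B_\nu\le D_i$ and $0\le V_\nu\le D_i+2^{i/2}$. Moreover, $2^{-i}D_i\le2+(2+\sqrt2)\sum_{l\ge1}2^{-l/2}<11$. Once $y_\nu\ge0.3$, the function $V_\nu$ ignores the lower blocks, which other nodes can then reuse. The hard function is
\[
F=F_0-V_T,\qquad F_0(x)=\frac14\sum_{\text{blocks }P}\sqrt{2^{\operatorname{height}(P)}+\norm{x_P}^2}.
\]

To unroll the recursion, put
\[
\Pi_T=1,\quad \Pi_{\nu0}=\Pi_\nu(1-\alpha_\nu),\quad \Pi_{\nu1}=\Pi_\nu(1-\alpha_\nu)\psi_{\nu0},\quad
A_\nu=\Pi_\nu(1-\alpha_\nu)\psi_{\nu0}\psi_{\nu1}.
\]
Then
\begin{equation}
V_T=\sum_\nu\Big[\Pi_\nu\big(\alpha_\nu D_{\operatorname{height}(\nu)}+R_\nu\varphi_\nu\big)+R_\nu A_\nu(1+y_\nu)\Big].
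\label{eq:expand}
\end{equation}
For a family $w=(w_\nu)$ of vectors in $\R^k$, let $|w|=\max_\nu\norm{w_\nu}$ and
\[
P_w=\sum_\nu R_\nu A_\nu\langle w_\nu,\rho_\nu\rangle,\qquad F_w=F-P_w.
\]
Let $F_w^{(i)}$ be obtained from $F_w$ by replacing the three gates of every node $\nu\ge i$ by zero.

\begin{lemma}\label{lem:chain}
The following hold, with constants independent of $q$ and $k$.
\begin{enumerate}
\item[(a)] $F(0)-\inf F\le12\cdot2^q$, $\norm{\nabla F}\le C2^{q/2}$ and $\norm{\nabla^2F}\le C$.
\item[(b)] $\norm{\nabla P_w}\le C|w|$ and $\norm{\nabla^2P_w}\le C|w|$.
\item[(c)] If $y_T(x)<1/2$, then $\norm{\nabla F(x)}\ge1/16$.
\item[(d)] $F_w^{(i)}$ is determined by $(u_\nu,w_\nu)_{\nu<i}$ and the sum $u_i+w_i$. It equals $F_w$ near every $x$ that has $y_\nu(x)<0.1$ for all $\nu\ge i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The gap bound holds because $F_0$ is minimized at $0$ and $0\le V_T\le12\cdot2^q$. The function $F_0$ satisfies both derivative bounds, so it remains to treat $V_T$.

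A node of height $l$ contributes three products to \eqref{eq:expand}. Each is a constant of size at most $C2^l$ times factors that depend on distinct blocks of height at least $l-1$. A factor on a block of height $i$ is bounded by $1$. By \eqref{eq:rho}, its gradient has norm at most $C2^{-i/2}$ and its Hessian at most $C2^{-i}$.

Take two distinct nodes of equal height that are not siblings, and let $\mu$ be their lowest common ancestor. One of their products $\Pi$ contains $1-\alpha_{\mu0}$ and the other contains $\psi_{\mu0}$, so their closed supports are disjoint. Thus at most two nodes of each height contribute near any point. The Hessian block between two blocks of heights $i$ and $i'$ therefore has norm at most
\[
C\sum_{l\le\min\{i,i'\}+1}2^{l-(i+i')/2}\le C2^{-|i-i'|/2}.
\]
These bounds form a symmetric matrix with bounded row sums, so $\norm{\nabla^2V_T}\le C$. Likewise, the gradient in a block of height $i$ has norm at most $C2^{i/2}$. Summing over blocks gives $C2^{q/2}$.

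(b) The closed supports of the $A_\nu$ are pairwise disjoint. If neither of two nodes is an ancestor of the other, use their lowest common ancestor as above. If $\nu'$ lies in the subtree of a child $\mu$ of $\nu$, then $A_\nu$ contains $\psi_\mu$ and $A_{\nu'}$ contains $1-\alpha_\mu$. Hence $P_w$ locally consists of at most one term, say of height $l$. Its gradient and Hessian blocks have norms at most $C|w|2^{(l-i)/2}$ and $C|w|2^{(l-i-i')/2}$, and they vanish unless $i,i'\ge l-1$. Summing proves (b).

(c) Walk down from the root, always standing at a node with $y_\nu<1/2$. Stop if $y_\nu\ge0.2$, or if no child has $y<1/2$. Otherwise move to the leftmost child with $y<1/2$. At the final node $\nu$, of height $i$,
\[
\frac{\partial V_\nu}{\partial y_\nu}
=(1-\alpha_\nu)\psi_{\nu0}\psi_{\nu1}R_\nu+\alpha'(y_\nu)(D_i-B_\nu)+R_\nu\varphi'(y_\nu)\ge R_\nu.
\]
Indeed, all three terms are nonnegative. The last is at least $R_\nu$ if $y_\nu\ge0.2$, and otherwise the first equals $R_\nu$.

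Each strict ancestor $\mu$ of $\nu$ has $y_\mu<0.2$. Hence $\alpha_\mu=\psi_\mu=0$ and $V_\mu=B_\mu+R_\mu\varphi_\mu$. We claim that $V_T-B_\mu$ is constant in the blocks of height below that of $\mu$, when the other blocks are held fixed. This is clear at the root. Suppose the walk moves from $\mu$ to another strict ancestor $\mu'$. If $\mu'$ is a left child, then $B_\mu=V_{\mu'}$. If it is a right child, then $\alpha_{\mu0}=\psi_{\mu0}=1$, so $B_\mu=V_{\mu0}+V_{\mu'}$ and $V_{\mu0}$ ignores the lower blocks. In both cases the claim passes to $\mu'$.

If $\nu$ has a parent $\mu$, then $B_\mu$ depends on the block $x_\nu$ only through $y_\nu$. In $B_\mu$, the coefficient of $V_\nu$ is $1$ and all other terms are nondecreasing in $y_\nu$. So, whether or not $\nu$ is the root, there is $\lambda\ge1$ such that
\[
\nabla_{x_\nu}F=\tfrac14\rho-\lambda e(u-y\rho),
\]
where we omit the index $\nu$ and use \eqref{eq:rho}. It follows that
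\[
\langle\nabla_{x_\nu}F,\rho-u\rangle=\tfrac14(1-e^2-y)+\lambda e(1-y^2-ye^2).
\]
If $|y|\le1/2$, this is at least $\frac14(\frac12-e^2)+\frac e4\ge\frac18$. If $y<-1/2$, the first term is at least $1/8$ and the second is nonnegative. Since $\norm{\rho-u}\le2$, part (c) follows.

(d) The second assertion holds because all gates vanish on $(-\infty,0.1]$. For the first, note that outside the gates, $u_\nu$ and $w_\nu$ occur only in the term $R_\nu A_\nu(1+\langle u_\nu+w_\nu,\rho_\nu\rangle)$. For $\nu>1$, the product $A_\nu$ contains the gate $\psi$ of the node preceding $\nu$ in post-order. For an internal node, this predecessor is its right child. For a leaf, it is the left sibling of the lowest right child on the path from the root to that leaf. Thus $A_\nu$ becomes zero for every $\nu>i$.
\end{proof}

\subsection{Hiding one link}
\begin{lemma}\label{lem:hide}
Let $u$ be uniform on the unit sphere of $\R^k$. Let $(w^1,\ldots,w^{s'})$, with $s'\le s$, be an independent centered Gaussian vector in $\R^{ks'}$ with covariance $\Sigma\succeq(400s/k)I$. If $\rho$ is a function of the hints $u+w^1,\ldots,u+w^{s'}$ and $\norm\rho\le1$, then $\Pr(\langle u,\rho\rangle\ge0.1)\le e^{-k/800}$.
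\end{lemma}
\begin{proof}
Consider the reference law under which the hints are $w^1,\ldots,w^{s'}$. Under this law, $\rho$ is independent of $u$, so the event has probability at most $e^{-k/200}$. Given $u$, the likelihood ratio of the true law has second moment $\exp(\mu^\top\Sigma^{-1}\mu)\le e^{k/400}$, where $\mu=(u,\ldots,u)$. The Cauchy--Schwarz inequality bounds the true probability by $(e^{k/400}e^{-k/200})^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let the algorithm use $N\le cN_*$ rounds. Put $k=\lceil C\log(nN_*)\rceil$, with $C$ large. An integer $s\ge1$ and a tree with $T\le N_*$ nodes are chosen below. Draw the $u_\nu$ independently and uniformly. A \emph{noise family} consists of independent vectors $\xi_\nu\sim\mathcal N(0,(800s/k)I_k)$, one for each node. A chi-squared variable $X$ with $k$ degrees of freedom satisfies $\E e^{X/4}=2^{k/2}$. Since $k\ge\log T$, Jensen's and Markov's inequalities give
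\[
\E|\xi|^2\le Cs,\qquad \Pr(|\xi|^2>3200s)\le Te^{-k/2}.
\]

\paragraph{Two instances.}
In the \emph{noisy instance}, all $f_j$ equal $F$, and each sample is $F_\xi$ for a fresh noise family $\xi$. In the \emph{heterogeneous instance}, we draw $n$ independent families $\xi^j$ once and set $f_j=F_{w^j}$, where $w^j=\xi^j-\bar\xi$. Its oracles are exact. In both cases $f=F$, because $P_w$ is linear in $w$. Call a heterogeneous instance \emph{admissible} if $|\xi^j|^2\le3200s$ for all $j$. Noisy instances are always admissible.

By Lemma~\ref{lem:chain}(a,b), there is an absolute $C_1\ge1$ such that admissible instances have mean-squared smoothness constant at most $C_1\sqrt s$ at every worker. The noisy instance has variance at most $C_1^2s$ and no heterogeneity. The heterogeneous instance has no variance and satisfies $\norm{\nabla f_j-\nabla f}\le C_1\sqrt s$ for every $j$.

\paragraph{Scaling.}
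Put $\lambda=64\epsilon/\kappa$ and $r=C_1\sqrt s\lambda/L$. Replace each function $\Phi$ by $x\mapsto\lambda r\,\Phi(A^\top x/r)$, where $A$ is Kashin's isometry with $d_0=(2q+1)k$. The smoothness constant becomes at most $L$. We will choose $s$ so that $C_1\sqrt s\lambda\le\sigma$ in the noisy instance and $C_1\sqrt s\lambda\le\zeta$ in the heterogeneous one.

Let $q$ be the largest integer with $12\cdot2^q\lambda r\le\Delta$. The condition $\epsilon(\sigma+\zeta)\le cL\Delta$ ensures that $q\ge1$. Then
\begin{equation}
T-1\ge2^q\ge\frac{L\Delta}{24C_1\sqrt s\lambda^2},\qquad T\le\frac{L\Delta}{\epsilon^2}\le N_*.
\label{eq:length}
\end{equation}
In particular, $2d_0\le C\log^2(nN_*)\le d$. The gap is at most $\Delta$, and $\norm{\nabla f}^2\le C\lambda^22^q\le CL\Delta$ everywhere. Hence admissible instances satisfy all the requirements of the theorem. By Lemma~\ref{lem:chain}(c),
\begin{equation}
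y_T(A^\top x/r)<1/2\quad\Longrightarrow\quad\normone{\nabla f(x)}\ge\kappa\sqrt d\,\lambda/16=4\sqrt d\,\epsilon.
\label{eq:large}
\end{equation}
From now on we identify a point $x$ with $A^\top x/r$.

\paragraph{Stages.}
We divide the rounds into consecutive stages by a rule that depends only on the erasure coins. There is one rule for each term of $N_*$. Let $Z$ be the number of stages completed within $N$ rounds.
\begin{enumerate}
\item[(D)] Use the heterogeneous instance with $s=1$, which is allowed because $\epsilon\le c\zeta$. A stage ends with the first broadcast that is not erased. For a sign or unrestricted downlink, every round is a stage. Then $\E Z=N/b$.
\item[(U)] Use the heterogeneous instance with $s=\lfloor\min\{n/2,\zeta^2/(C_1\lambda)^2\}\rfloor\ge1$. A stage ends with the round in which its count of unerased uplink messages reaches $s$. Then $\E Z\le nN/(as)$.
\item[(S)] If $\sigma\ge nC_1\lambda$, use the noisy instance with $s=\lfloor\sigma^2/(C_1\lambda)^2\rfloor\ge n$. Each stage has $\lfloor s/n\rfloor$ rounds. Then $Z\le2nN/s$.
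\end{enumerate}
By \eqref{eq:length}, we have $\E Z\le(T-1)/4$ whenever $N$ is at most a small absolute constant times, respectively,
\[
\frac{bL\Delta}{\epsilon^2},\qquad
\frac an\min\Big\{\sqrt n,\frac\zeta\epsilon\Big\}\frac{L\Delta}{\epsilon^2},\qquad
\frac{\sigma L\Delta}{n\epsilon^3}.
\]
If (S) is unavailable, the third quantity is at most a constant times the first. So, for small $c$, one of the rules gives $\E Z\le(T-1)/4$. Fix that rule. With probability at least $3/4$ we have $Z\le T-2$, and then every round lies in one of the stages $1,\ldots,T-1$. Condition on such erasure coins and on all the algorithm's own randomness.

\paragraph{At most one link is found in each stage.}
Consider a simulated run in which the queries of stage $i$ are answered with $F_w^{(i)}$ instead of $F_w$. Condition also on the vectors $u_\nu$ and all noise vectors of the nodes $\nu<i$. By Lemma~\ref{lem:chain}(d), the simulated run before stage $i$ is then fixed. Each query in stage $i$ is a function of a fixed set of at most $s$ hints of the form $u_i+w_i$:
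\begin{itemize}
\item In (D), the querying worker has received only erased broadcasts during this stage, so it has only its own hint.
\item In (U), the query depends only on the worker's own hint and on the hints of the at most $s-1$ workers heard earlier in the stage.
\item In (S), the whole stage contains at most $s$ samples.
\end{itemize}
In (S), the covariance of the hint noise is $(800s/k)I$. In (D) and (U), any $s'\le s\le n/2$ workers have, in each coordinate, noise covariance $(800s/k)(I-\mathbf1\mathbf1^\top/n)\succeq(400s/k)I$. Lemma~\ref{lem:hide} therefore shows that the query has $y_i\ge0.1$ with probability at most $e^{-k/800}$. For $\nu>i$, the query is independent of $u_\nu$, so the same bound holds for $y_\nu$. The simulated output is independent of $u_T$, so the bound also holds for its value of $y_T$.

There are at most $2nN$ queries. The probability that one of these events occurs, or that the instance is inadmissible, is at most
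\[
(2nN+1)Te^{-k/800}+nTe^{-k/2}\le1/4.
\]
Otherwise, Lemma~\ref{lem:chain}(d) and induction over the queries show that the real and simulated runs coincide, and \eqref{eq:large} applies to the output.

In total, with probability at least $1/2$ the instance is admissible and $\normone{\nabla f(\hat x)}\ge4\sqrt d\,\epsilon$. By averaging, this inequality holds with probability at least $1/2$ on some fixed admissible instance. On that instance, $\E\normone{\nabla f(\hat x)}\ge2\sqrt d\,\epsilon$.\qed

\subsection{Proof of Corollary~\ref{cor:minimax}}
We apply Theorem~\ref{thm:upper} with $\epsilon/C$ in place of $\epsilon$. Since $\log(1+x)\le x$,
\[
N_0\le C\Big(1+\frac an\Big)\Big(1+\frac{\sigma^2+G^2}{\epsilon^2}\Big).
\]

In (i), we have $\sigma^2+G^2\le4L\Delta$, $\epsilon^2\le L\Delta$ and $J^2\le\zeta/\epsilon$. Thus \eqref{eq:upper} is $O(N_*)$. The stated value of $G$ is valid for every instance. Also $L\Delta/(\sigma+\zeta)\ge\zeta/2$, so Theorem~\ref{thm:lower} applies.

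In (ii), take $\sigma=G=H$ and $\zeta=\infty$ for the upper bound. Then $N_0=O((1+a/n)\epsilon^{-2})$, which is dominated by the other terms. For the lower bound, apply Theorem~\ref{thm:lower} with $\sigma=\zeta=c'H$ and gap $\min\{\Delta,(c'H)^2/L\}$. For a small absolute $c'$, the resulting instance has stochastic gradients with second moment at most $H^2$.\qed

\section{Proof for finite sums}
\begin{proof}[Proof of Theorem~\ref{thm:fs}]
Both oracle calls in a step use the same snapshot, so \eqref{eq:local} holds, now with $e_1^j=0$. Since $L\norm{x_t-\tilde x}\le m\delta$, the conditional root mean square of $D(x_t)$ is at most $m\delta$. That of $D(x_t)-D(x_{t-1})$ is at most $\delta$. With $\beta=1/m$, the conditional second moment of $\nu_t^j$ is therefore at most $4\delta^2$. Hence
\[
\E\norm{\bar e_t}^2\le4m\delta^2/n\le4\epsilon^2,
\]
and \eqref{eq:noise-scale} remains valid. The initialization bound \eqref{eq:init} holds without the term $\sigma^2/K$, and the inequalities in \eqref{eq:budget} that do not involve $\sigma$ are unchanged. When $H=\infty$, Appendix~\ref{app:upper} uses nothing else about the estimator. It follows that $\E\norm{\nabla f(x_\tau)}\le C\epsilon$.

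The snapshots cost $M\lceil K/m\rceil$ component gradients, and the steps cost at most $3nK$. Thus $N_{\rm grad}\le M+4nK$. Finally, $K\le1+\chi L\Delta/\epsilon^2$, $n\chi=nb+\sqrt M+a\Lambda$ and $n\le M$, which gives the stated bound.
\end{proof}
\end{document}
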